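\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\def\mc{\mathcal}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Nb{\overline{\mathcal{N}}}

\begin{document}
\title{\LARGE \bf When Local Gains Match Centralized Ones: Exact Convex Design of Consensus-Based Estimators for Replicated Networks and for Drifting Delays at Fast Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single time-scale consensus-based estimator needs a block-diagonal gain, whereas distributed observability guarantees only a full one. This paper shows that the gap closes, and that the design becomes convex, in two worst-case settings. In the first, the delays are heterogeneous, constant and known, and every sensor stands for a cluster of identical sensors. The common cluster size and the doubly stochastic wiring are unknown. In the second, the network is fixed, the plant is sampled fast, and the delays drift randomly and arbitrarily slowly around known values. In both, for given scalar consensus weights, one linear matrix inequality of delay-independent order determines the best worst-case convergence rate and noise gain. It also gives static local gains that approach them. No correction computed from the innovations does better, even a centralized one. In the first setting the competing correction may be nonlinear and may know the wiring. In the second it may be any linear time-varying filter whose coefficients do not depend on the realized delays.
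\end{abstract}

\begin{IEEEkeywords}
Distributed estimation, consensus, communication time-delays, decentralized gain design, linear matrix inequalities
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{elays} limit the instability that a sensor network can track. In the estimator of Doostmohammadian, Khan, Pirani and Charalambous \cite{source}, each sensor propagates the delayed estimates of its in-neighbors to the present, averages them with scalar weights, and adds a multiple of its own innovation. That work seeks the gains from a Linear Matrix Inequality (LMI) whose order does not grow with the delays. It leaves open the design for a prescribed convergence rate and the treatment of time-varying delays.

The main obstacle is that the gain must be \textit{block-diagonal}. Observability of the networked system gives a stabilizing \textit{full} gain, which feeds every innovation to every sensor, but it need not give a block-diagonal one (Section~\ref{sec_ex}). Local gains are therefore sought by cone-complementarity iterations \cite{kj_cdc,source,resilient} or through sufficient conditions \cite{kj_ntc,ugrinovskii,trilemma}, and their delay tolerance is checked afterwards \cite{source,tdoa}; see the survey \cite{survey}. If such a design fails, one does not learn whether another gain would succeed. The observers in \cite{park,mitra,battistelli} avoid the question by adding states or by changing the fusion rule.

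This paper keeps the estimator of \cite{source} and answers the question exactly when one of two uncertainties must be tolerated.
\begin{itemize}
\item \textit{Unknown wiring} (Theorem~\ref{thm_const}). The plant and the known constant delays are arbitrary. Each sensor is replaced by $M$ copies with an unknown doubly stochastic wiring. One LMI gives the best worst-case rate and noise gain over all causal corrections driven by the innovations. Static local gains approach both. The optimal rate is the supremum of the moduli of the unobservable modes in this family of networks.
\item \textit{Drifting delays} (Theorem~\ref{thm_drift}). The network is fixed and the sampling period tends to zero. The same LMI is then exact over all linear corrections whose coefficients do not depend on the realized delays. Beyond its threshold, an arbitrarily slow random drift makes the mean error grow exponentially while every mean innovation is exactly zero.
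\end{itemize}

The closest earlier results come from robust control. Link-wise quadratic supply rates are used for distributed design in \cite{langbort,ugrinovskii}, and for robustness to small delays in \cite{chandra}. LMIs of this type are known to be lossless when the uncertainty ranges over general norm-bounded operators \cite{shamma,langbort}. There is a version for slowly varying operators \cite{poolla}, and a rank test for detectability \cite{paganini}. Our Lemmas~\ref{lem_design} and \ref{lem_dual} follow that line of argument. General operators, however, are neither consensus weights nor delays. The new step is to reproduce the dual solution of the LMI \textit{exactly}, by nonnegative weights in one case and by slowly drifting integer delays in the other. Exactness is what excludes centralized gains of arbitrary size.

\textit{Paper organization:} Section~\ref{sec_fram} sets up the models. Section~\ref{sec_main} gives the design and the two theorems. Section~\ref{sec_ex} solves two examples, and Section~\ref{sec_conc} concludes. The constructions are in the Appendix.

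\section{The Framework} \label{sec_fram}
We write $|x|$ for the Euclidean norm, $|x|_X^2=x^\top Xx$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. A \textit{contraction} is a matrix $Z$ with $\|Z\|\le1$.

\subsection{System-Output Model}
The plant and its $N\ge2$ sensors are
\begin{align}
x_k=Ax_{k-1}+\nu_k,\qquad y^i_k=C_ix_k+\zeta^i_k,
\end{align}
with $x_k\in\mathbb{R}^n$. The matrix $A$ may be unstable or singular. No pair $(A,C_i)$ needs to be observable.

\subsection{Consensus Weights and Replicated Networks}
The weight matrix $P=(p_{ij})$ is given. It is row-stochastic and irreducible, with positive diagonal. Let $\mc{N}_i=\{j\ne i: p_{ij}>0\}$ and $\Nb_i=\mc{N}_i\cup\{i\}$. The link from $j$ to $i$ has integer delay $\tau_{ij}\ge0$, and $\tau_{ii}=0$.

A \textit{replication} is specified by an integer $M\ge1$ and by $M\times M$ doubly stochastic matrices $S_{ij}$, $j\in\Nb_i$. It is the network of the $NM$ sensors $(i,a)$, $1\le a\le M$. Sensor $(i,a)$ has output matrix $C_i$, and hears $(j,b)$ with weight $p_{ij}S_{ij}(a,b)$ and delay $\tau_{ij}$. The case $M=1$ is the original network. A design for all replications uses only the sensor types and the total weight that each type gives to each other type.

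\subsection{Delay Model}
Messages carry time-stamps. We consider either constant known delays or the following model.

\begin{ass} \label{ass_drift}
The plant is sampled with period $h$, so that $A=e^{hF}$ for a fixed real matrix $F$. Each link $j\in\mc{N}_i$ has a known nominal delay $s_{ij}>0$ in physical time, and $s_{ii}=0$. The delays $\tau_{ij}(k)$ are random, and $\mc{F}_k$ is the $\sigma$-field generated by all of them up to step $k$. They form an \textit{$\varepsilon$-drift}, meaning that
\begin{enumerate}
\item $|h\tau_{ij}(k)-s_{ij}|\le\varepsilon$ and $|\tau_{ij}(k+1)-\tau_{ij}(k)|\le1$;
\item $\PP\big(\tau_{ij}(k+1)\ne m\mid\tau_{ij}(k)=m,\ \mc{F}_{k-1-m}\big)\le\varepsilon$.
\end{enumerate}
\end{ass}

The second condition holds, for example, if each delay changes with probability at most $\varepsilon$ per step given the entire past.

\subsection{Problem Statement}
We ask for the best convergence rate and noise attenuation that can be guaranteed over all replications, or over all slow drifts. We also ask how much is lost when each sensor may use only a constant multiple of its own current innovation.

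\section{Distributed Estimation with Local and Centralized Gains} \label{sec_main}
Sensor $i$ performs the consensus step of \cite{source} and then adds a correction $c^i_k$:
\begin{align}
\widehat{x}^i_{k|k-1}&=\sum_{j\in\Nb_i}p_{ij}A^{\tau_{ij}(k)+1}\,\widehat{x}^j_{k-1-\tau_{ij}(k)}, \label{eq_cons}\\
\widehat{x}^i_k&=\widehat{x}^i_{k|k-1}+c^i_k .
\end{align}
The a-priori error $\tilde e^i_k$, the innovation $\iota^i_k=y^i_k-C_i\widehat{x}^i_{k|k-1}$ and the error $e^i_k=x_k-\widehat{x}^i_k$ satisfy, for $k\ge0$,
\begin{align}
\tilde e^i_k&=\sum_{j\in\Nb_i}p_{ij}A^{\tau_{ij}(k)+1}e^j_{k-1-\tau_{ij}(k)}+w^i_k, \label{eq_err}\\
\iota^i_k&=C_i\tilde e^i_k+\zeta^i_k,\qquad e^i_k=\tilde e^i_k-c^i_k. \label{eq_err2}
\end{align}
Here $w^i_k$ collects the process noise and any additive channel or rounding errors at sensor $i$. We treat it as an arbitrary disturbance. The finitely many $e_k$ with $k<0$ that enter \eqref{eq_err} are the initial errors. Symbols without a sensor index are stacked over all sensors.

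An \textit{innovation law} is a sequence of maps $c_k=\mc{K}_k(\iota_0,\dots,\iota_k)$ with $\mc{K}_k(0)=0$. It may be centralized, nonlinear and time-varying. It is \textit{linear} if $c_k=\sum_{t=0}^kL_{k,t}\iota_t$ with deterministic matrices $L_{k,t}$. \textit{Static local gains} are the special case $c^i_k=K_iC_i^\top\iota^i_k$ used in \cite{source}.

The \textit{noise gain} of a law is the infimum of the $\gamma$ such that
\begin{align} \label{eq_gain}
\EE\sum_{k=0}^T|e_k|^2\le\gamma^2\,\EE\sum_{k=0}^T\big(|w_k|^2+|\zeta_k|^2\big)
\end{align}
for zero initial errors, all $T$, and all $\mc{F}_k$-measurable $w_k,\zeta_k$. For constant delays the expectations are omitted.

\subsection{Convex Design of the Local Gains}
Let $B=(B_{ij})$, $j\in\Nb_i$, be real $n\times n$ matrices, to be specified by the delay model. The unknowns are one symmetric matrix $X_{ij}\succ0$ per link, self-links included. Put $Q_j=\sum_{i:\,j\in\Nb_i}X_{ij}$ and $J_i=\big[(B_{ij})_{j\in\Nb_i}\ \ I_n\big]$. The design condition is that, for every $i$,
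\begin{multline} \label{eq_lmi}
J_i^\top\big(I+Q_i-\gamma^2C_i^\top C_i\big)J_i\\
\prec\mbox{blockdiag}\big((X_{ij})_{j\in\Nb_i},\ \gamma^2I\big).
\end{multline}
This is an LMI in the $X_{ij}$ and $\gamma^2$. Let $\gamma^*(B)\in[0,\infty]$ be the infimum of the feasible $\gamma>0$. Every larger $\gamma$ is feasible. From a solution define
\begin{align}
R_i&=\gamma^{-2}I+\sum_{j\in\Nb_i}B_{ij}X_{ij}^{-1}B_{ij}^\top, \nonumber\\
\Omega_i&=R_i^{-1}+\gamma^2C_i^\top C_i,\qquad K_i=\gamma^2\Omega_i^{-1}. \label{eq_K}
\end{align}

\begin{lem} \label{lem_design}
For every solution of \eqref{eq_lmi} there is $\eta>0$ with the following property. Suppose that the gains \eqref{eq_K} are used, that $\tilde e^i_k=\sum_jB_{ij}u^{ij}_k+w^i_k$, and that for all links and all $T$
\begin{align} \label{eq_link}
\EE\sum_{k=0}^T|u^{ij}_k|^2_{X_{ij}}\le(1+\eta)\,\EE\sum_{k\le T}|e^j_k|^2_{X_{ij}},
\end{align}
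where the right side includes the initial errors. Then \eqref{eq_gain} holds. Without noise, $\sum_k\EE|e_k|^2<\infty$ for all initial errors. The same is true in a replication if \eqref{eq_link} holds after summing over the copies.
\end{lem}
\begin{IEEEproof}
The minimum of $\sum_j|u_j|^2_{X_{ij}}+\gamma^2|w|^2$ subject to $\sum_jB_{ij}u_j+w=\tilde e$ is $|\tilde e|^2_{R_i^{-1}}$. Hence \eqref{eq_lmi} gives $I+Q_i\prec\Omega_i$. Choose $\eta$ with $I+(1+\eta)Q_i\preceq\Omega_i$ for all $i$.

By \eqref{eq_err2} and \eqref{eq_K}, $\Omega_ie^i_k=R_i^{-1}\tilde e^i_k-\gamma^2C_i^\top\zeta^i_k$. Multiplying by $(e^i_k)^\top$ and using the Cauchy--Schwarz inequality gives $|e^i_k|^2_{\Omega_i}\le|\tilde e^i_k|^2_{R_i^{-1}}+\gamma^2|\zeta^i_k|^2$. Therefore
\begin{align*}
|e^i_k|^2+(1+\eta)|e^i_k|^2_{Q_i}\le\sum_j|u^{ij}_k|^2_{X_{ij}}+\gamma^2\big(|w^i_k|^2+|\zeta^i_k|^2\big).
\end{align*}
Sum over the sensors and over $0\le k\le T$, and take expectations. By \eqref{eq_link}, the terms in $Q_i$ cancel the link terms, up to a constant multiple of the energy of the initial errors.
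\end{IEEEproof}

To describe infeasibility, call a \textit{certificate} any family of real $n\times d$ matrices $E_i$, not all zero, together with real $d\times d$ contractions $Z_{ij}$. Its residuals are
\begin{align} \label{eq_res}
D_i=E_i-\sum_{j\in\Nb_i}B_{ij}E_jZ_{ij}.
\end{align}
It has \textit{level} $\gamma$ if
\begin{align} \label{eq_level}
\sum_i\|E_i\|_F^2\ge\gamma^2\sum_i\big(\|D_i\|_F^2+\|C_iE_i\|_F^2\big).
\end{align}
It is \textit{silent} if $D_i=0$ and $C_iE_i=0$ for all $i$.

\begin{lem} \label{lem_dual}
The LMI \eqref{eq_lmi} is infeasible at $\gamma>0$ if and only if a certificate of level $\gamma$ exists. Moreover, $\gamma^*(B)=\infty$ if and only if a silent certificate exists. In both cases one can take $d=n(N+1)$.
\end{lem}
\begin{IEEEproof}
Write \eqref{eq_lmi} as $\mc{L}_i(X)\prec0$. If it has no solution with $X_{ij}\succ0$, the separation theorem gives $\Theta_i\succeq0$ and $\Lambda_{ij}\succeq0$, not all zero, such that
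\begin{align*}
\sum_i\mbox{tr}\,\Theta_i\mc{L}_i(X)-\sum_{i,j}\mbox{tr}\,\Lambda_{ij}X_{ij}\ge0
\end{align*}
for all symmetric $X_{ij}$. Factor $\Theta_i=V_iV_i^\top$ with $d$ columns, split $V_i$ into the row blocks $(Y_{ij})_{j\in\Nb_i}$ and $D_i$, and set $E_i=J_iV_i$. The coefficient of $X_{ij}$ must vanish, so $E_jE_j^\top-Y_{ij}Y_{ij}^\top=\Lambda_{ij}\succeq0$. Hence $Y_{ij}=E_jZ_{ij}$ for a contraction $Z_{ij}$, which gives \eqref{eq_res}. The constant term gives \eqref{eq_level}. If all $E_i$ vanished, so would all $\Theta_i$ and $\Lambda_{ij}$.

Conversely, a certificate of level $\gamma$ defines matrices $V_i$ in the same way, not all zero. They satisfy $\sum_i\mbox{tr}\,V_i^\top\mc{L}_i(X)V_i\ge0$ whenever all $X_{ij}\succ0$, which excludes \eqref{eq_lmi}.

A silent certificate has every level. If $\gamma^*(B)=\infty$, normalize $\sum_i\|E_i\|_F^2=1$ and let $\gamma\to\infty$ along a sequence on which the certificates converge. The limit is silent.
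\end{IEEEproof}

\subsection{Optimality under Constant Delays}
For constant delays and $r>0$, define
\begin{align*}
B_{ij}(r)&=p_{ij}(A/r)^{\tau_{ij}+1},\\
r^*&=\inf\{r>0:\gamma^*(B(r))<\infty\},\quad\gamma^*_c=\gamma^*(B(1)).
\end{align*}
No silent certificate exists when $\max_i\sum_j\|B_{ij}\|<1$, so $r^*<\infty$. If $r<r'$, a silent certificate for $B(r')$ becomes one for $B(r)$ under
\begin{align} \label{eq_scale}
Z_{ij}\mapsto(r/r')^{\tau_{ij}+1}Z_{ij}.
\end{align}
Hence the LMI is feasible for every $r>r^*$, and $r^*$ can be found by bisection.

\begin{thm} \label{thm_const}
Let the delays be constant.
\begin{enumerate}
\item If $r>r^*$, the static local gains \eqref{eq_K} computed for $B(r)$ give closed-loop spectral radius less than $r$ in every replication. If $\gamma>\gamma^*_c$, the gains computed for $B(1)$ and $\gamma$ stabilize every replication with noise gain at most $\gamma$.
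\item If $0<r<r^*$, some replication has a nonzero noise-free trajectory $e_k=r^ke_0$ on which all innovations vanish. It is a trajectory under every innovation law.
\item If $0<\gamma<\gamma^*_c$, there is a replication in which every innovation law has noise gain greater than $\gamma$.
\end{enumerate}
The replications in 2) and 3) can be taken strongly connected, with positive self-weights.
\end{thm}
\begin{IEEEproof}
1) Sensor $(i,a)$ receives $u^{ij,a}_k=\sum_bS_{ij}(a,b)e^{j,b}_{k-1-\tau_{ij}}$. By convexity and double stochasticity,
\begin{align*}
\sum_a|u^{ij,a}_k|^2_{X_{ij}}\le\sum_b|e^{j,b}_{k-1-\tau_{ij}}|^2_{X_{ij}}.
\end{align*}
Lemma~\ref{lem_design} gives the claim for $\gamma$. For the rate, apply it to $r^{-k}e_k$, which obeys the same equations with $A/r$ in place of $A$.

2) Take $r<r'<r^*$. Lemma~\ref{lem_dual} and \eqref{eq_scale} give a silent certificate for $B(r)$ with all $\|Z_{ij}\|<1$. Lemma~\ref{lem_wiring} in the Appendix gives vectors $v_1,\dots,v_M$ that span $\mathbb{R}^d$, and entrywise positive doubly stochastic matrices with $\sum_bS_{ij}(a,b)v_b=Z_{ij}v_a$. Put $e^{i,a}_k=r^kE_iv_a$, which is not identically zero. The a-priori error of sensor $(i,a)$ is
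\begin{align*}
r^k\sum_jB_{ij}(r)E_jZ_{ij}v_a=r^kE_iv_a.
\end{align*}
Since $C_iE_i=0$, all innovations and all corrections vanish.

3) Take a certificate for $B(1)$ of level $\gamma'\in(\gamma,\gamma^*_c)$. It satisfies \eqref{eq_level} strictly at $\gamma$. This remains so if all $Z_{ij}$ are multiplied by a number slightly less than one and the residuals are recomputed. Apply Lemma~\ref{lem_wiring} with $\frac dM\sum_av_av_a^\top$ so close to $I$ that
\begin{align*}
\sum_{i,a}|E_iv_a|^2>\gamma^2\sum_{i,a}\big(|D_iv_a|^2+|C_iE_iv_a|^2\big).
\end{align*}
Put $e^{i,a}_k=\tilde e^{i,a}_k=E_iv_a$ for $k\ge0$, with zero initial errors. Define $w$ by \eqref{eq_err}, and let $\zeta^{i,a}_k=-C_iE_iv_a$. All innovations vanish, so this is the response under every law. For $k>\max\tau_{ij}$ we have $w^{i,a}_k=D_iv_a$. Hence \eqref{eq_gain} fails for large $T$.
\end{IEEEproof}

An unobservable mode survives every gain. Thus $r^*$ is the supremum of the moduli of the unobservable modes over all replications (zero if there is none). In particular, \textit{distributed detectability with a uniform margin over the replications implies that stabilizing block-diagonal gains exist}. The next result shows that the LMI is feasible for a large class of plants, including chains of integrators.

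\begin{cor}
Let $\rho(A)\le1$, and let $(A,C)$ be detectable, where $C$ stacks the $C_i$. Then $r^*<1$ for every choice of constant delays.
\end{cor}
\begin{IEEEproof}
Since \eqref{eq_lmi} is strict, it suffices to exclude a silent certificate for $B(1)$. Suppose that $E_i=\sum_jp_{ij}A^{\tau_{ij}+1}E_jZ_{ij}$ and $C_iE_i=0$. On its stable spectral subspace, $A$ is a strict contraction in a suitable inner product. The components of the $E_i$ in that subspace therefore vanish, and we may restrict $A$ to the spectral subspace of its unimodular eigenvalues.

The matrices $G_i(k)=A^{-k}E_i$ satisfy $G_i(k)=\sum_jp_{ij}G_j(k-1-\tau_{ij})Z_{ij}$, so they are bounded for $k\ge0$. Hence the columns of the $E_i$ lie in the span of the eigenvectors of $A$. There $A$ is an isometry in a suitable inner product. In the corresponding Frobenius norm, $\|E_i\|_F\le\sum_jp_{ij}\|E_j\|_F$. By irreducibility all these norms are equal, and strict convexity gives $E_i=A^{\tau_{ij}+1}E_jZ_{ij}$ for every $j\in\Nb_i$.

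The case $j=i$ shows that the range of $E_i$ is $A$-invariant. The other cases then show that all ranges coincide. This nonzero invariant subspace lies in $\ker C$, contrary to detectability.
\end{IEEEproof}

\subsection{Optimality under Drifting Delays}
We now fix the original network, without replication, and adopt Assumption~\ref{ass_drift}. For real $\alpha$ define
\begin{align*}
B_{ij}[\alpha]&=p_{ij}e^{(F-\alpha I)s_{ij}},\\
\alpha^*&=\inf\{\alpha:\gamma^*(B[\alpha])<\infty\},\quad\gamma^*_d=\gamma^*(B[0]).
\end{align*}
As before, $\alpha^*\in[-\infty,\infty)$ and the LMI is feasible for every $\alpha>\alpha^*$. The role of \eqref{eq_scale} is played by $Z_{ij}\mapsto e^{-(\alpha'-\alpha)s_{ij}}Z_{ij}$ for $\alpha<\alpha'$.

\begin{thm} \label{thm_drift}
Let Assumption~\ref{ass_drift} hold.
\begin{enumerate}
\item Let $\alpha>\alpha^*$, and compute the gains \eqref{eq_K} for $B[\alpha]$. There are $\varepsilon,h_0>0$ such that, for all $h<h_0$ and all $\varepsilon$-drifts, the noise-free errors satisfy $\EE|e_k|^2=O(e^{2\alpha hk})$. Likewise, for $\gamma>\gamma^*_d$ and small $\varepsilon,h$, the gains computed for $B[0]$ and $\gamma$ give mean-square stability and noise gain at most $\gamma$.
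\item Let $\alpha<\alpha^*$ and $\varepsilon>0$. For every sufficiently small $h$ there are an $\varepsilon$-drift, initial errors, and a nonzero periodic sequence $g_k$ such that, without noise and under every linear innovation law,
\begin{align*}
\EE\,\iota_k=0,\qquad\EE\,e_k=e^{\alpha hk}g_k\qquad(k\ge0).
\end{align*}
\item Let $0<\gamma<\gamma^*_d$ and $\varepsilon>0$. For every sufficiently small $h$ there is an $\varepsilon$-drift under which every linear innovation law has noise gain greater than $\gamma$.
\end{enumerate}
In 2) and 3), $|\tau_{ij}(k)-s_{ij}/h|$ is bounded independently of $h$, and the law may depend on $h$ and on the distribution of the drift.
\end{thm}
\begin{IEEEproof}
Passing to $e^{-\alpha hk}e_k$ replaces $F$ by $G=F-\alpha I$. It preserves static gains and maps linear laws to linear laws. We work in these variables, with $\alpha=0$ for the claims on noise gain.

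1) We have $\tilde e^i_k=\sum_jB_{ij}[\alpha]u^{ij}_k+w^i_k$ with
\begin{align*}
u^{ij}_k=e^{G(h\tau_{ij}(k)+h-s_{ij})}\,e^j_{k-1-\tau_{ij}(k)}.
\end{align*}
The matrix factor tends to $I$ uniformly as $\varepsilon,h\to0$. Fix a link and let $a_k=|e^j_{k-1-\tau_{ij}(k)}|^2_{X_{ij}}$. The index $k-1-\tau_{ij}(k)$ is nondecreasing, and it repeats only when the delay increases. Thus
\begin{align*}
\sum_{k=0}^Ta_k\le\sum_{k\le T}|e^j_k|^2_{X_{ij}}+\sum_{k=0}^{T-1}a_k\mathbf{1}\{\tau_{ij}(k+1)>\tau_{ij}(k)\}.
\end{align*}
Since $e_t$ is $\mc{F}_t$-measurable, the last sum has expectation at most $\varepsilon\,\EE\sum_{k=0}^Ta_k$. So \eqref{eq_link} holds for small $\varepsilon$ and $h$, and Lemma~\ref{lem_design} applies.

We prove 2) and 3) together, and may decrease $\varepsilon$ freely.

\textit{Step 1: the certificate.} Here $B_{ii}=p_{ii}I$ with $p_{ii}<1$. Multiply \eqref{eq_res} on the right by the contraction $(1-p_{ii})(I-p_{ii}Z_{ii})^{-1}$. The result is a certificate with the same $E_i$, with $Z_{ii}=I$, and with residuals of no larger norm. Shrinking the other contractions as in the proof of Theorem~\ref{thm_const}, we obtain
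\begin{align} \label{eq_cert}
\sum_{j\in\mc{N}_i}p_{ij}e^{Gs_{ij}}E_jZ_{ij}=(1-p_{ii})E_i-D_i,\quad\|Z_{ij}\|<1.
\end{align}
This certificate is silent in case 2), and it satisfies \eqref{eq_level} strictly in case 3).

\textit{Step 2: the drift.} Apply Lemma~\ref{lem_delay} in the Appendix to the pairs $(Z_{ij},p_{ii})$, $j\in\mc{N}_i$. It gives integers $H,W,J$ and an $H$-periodic sequence $v_k$. Write $s_{ij}/h=T_{ij}+m_{ij}$, with $T_{ij}$ a multiple of $H$ and $|m_{ij}|\le H$. Take the random sequences $\theta_{ij}(k)$ of the lemma and set
\begin{align*}
\tau_{ij}(k)+1=T_{ij}+\theta_{ij}(k).
\end{align*}
For small $h$ we have $T_{ij}-W\ge2J$. Then, for every possible value $m$ of $\tau_{ij}(k)$, the pair $(\tau_{ij}(k),\tau_{ij}(k+1))$ is independent of $\mc{F}_{k-1-m}$. So the delays form an $\varepsilon$-drift for small $h$. Also, for deterministic noise and any linear law,
\begin{align} \label{eq_indep}
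\EE\big[\mathbf{1}\{\tau_{ij}(k)=m\}e^j_{k-1-m}\big]=\PP(\tau_{ij}(k)=m)\,\EE\,e^j_{k-1-m}.
\end{align}

\textit{Step 3: the mean error.} Suppose that $\EE\,e^j_t=E_jv_t$ at all earlier times that enter step $k$. By \eqref{eq_indep}, \eqref{eq_exact} and \eqref{eq_cert}, the links $j\in\mc{N}_i$ contribute to $\EE\,\tilde e^i_k$ the amount
\begin{align*}
E_iv_k-p_{ii}e^{hG}E_iv_{k-1}-\bar w^i_k,
\end{align*}
where
\begin{align*}
\bar w^i_k=\big(D_iv_k-p_{ii}e^{hG}D_iv_{k-1}\big)/(1-p_{ii}).
\end{align*}
The self-link contributes $p_{ii}e^{hG}E_iv_{k-1}$. Hence, if $w^i_k=\bar w^i_k$ and $\zeta^i_k=-C_iE_iv_k$, then $\EE\,\tilde e^i_k=E_iv_k$ and $\EE\,\iota_k=0$. If the earlier mean innovations vanish too, linearity gives $\EE\,c_k=0$, and so $\EE\,e^i_k=E_iv_k$.

In case 2) both noises are zero. Take the initial errors $e^i_k=E_iv_k$ and use induction. The sequence $(E_iv_k)_i$ is periodic, and it is nonzero because $\sum_{k=1}^Hv_kv_k^*$ is nonsingular. The equations are real, so its real or its imaginary part gives $g_k$.

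In case 3) take zero initial errors and $\zeta^i_k=-C_iE_iv_k$. During the finitely many steps in which initial errors can enter, choose the deterministic $w_k$ so that $\EE\,\tilde e^i_k=E_iv_k$. Afterwards take $w_k=\bar w_k$. By \eqref{eq_v}, the period averages of $|E_iv_k|^2$, $|\bar w^i_k|^2$ and $|\zeta^i_k|^2$ tend to $\|E_i\|_F^2$, $\|D_i\|_F^2$ and $\|C_iE_i\|_F^2$ as $\varepsilon,h\to0$. For small $\varepsilon,h$ and large $T$, therefore,
\begin{align*}
\sum_{k=0}^T|\EE\,e_k|^2>\gamma^2\sum_{k=0}^T\big(|w_k|^2+|\zeta_k|^2\big).
\end{align*}
The real or the imaginary parts satisfy the same inequality. Since $\EE|e_k|^2\ge|\EE\,e_k|^2$, \eqref{eq_gain} fails.
\end{IEEEproof}

Thus, at fast sampling, static local gains tolerate slow drift if $\alpha^*<0$, and no linear innovation law does if $\alpha^*>0$.

\subsection{Discussions}
\begin{enumerate}
\item The inequality at sensor $i$ has order $n(|\mc{N}_i|+2)$ and involves only the links at that sensor. Neither the delays nor $M$ affect its size.
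\item For \textit{one} known network with constant delays, \eqref{eq_lmi} is only sufficient. Its necessity rests on the worst case over wirings or over drifts. The converses may need a very large $M$ or a very small $h$.
\item The converses concern the fusion rule \eqref{eq_cons} with corrections driven by innovations. They do not cover matrix weights or the forwarding of raw measurements. Theorem~\ref{thm_drift} also does not cover gains scheduled on the time-stamps, or buffers that remove the drift.
\item The obstruction is not confined to exceptional weights. The violation of \eqref{eq_gain} in Theorem~\ref{thm_const} is strict and occurs on a finite horizon, so it persists for all nearby wirings. Generic observability therefore does not bound the noise gain.
\end{enumerate}

\section{Examples} \label{sec_ex}
\textit{Observability of one network is not enough.} Let $A=4$, $C_1=1$, $C_2=0$, $p_{11}=p_{22}=3/4$ and $p_{12}=p_{21}=1/4$, with no delays. The networked system is observable, so a full gain stabilizes it. With local gains and $g=1-K_1$, the closed-loop matrix is $\left(\begin{smallmatrix}3g&g\\1&3\end{smallmatrix}\right)$. Its determinant $8g$ forces $|g|<1/8$ for stability, and then its trace exceeds $2$. No local gain is stabilizing. A silent certificate has $E_1=0$ and $E_2=(3/r)E_2Z_{22}$, and one may take $Z_{12}=0$. Hence $r^*=3$.

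\textit{An exact margin for heterogeneous delays.} Let $A=aI_2$ with $a\ge1$. Take three sensors with $p_{ii}=p$ and $p_{ij}=(1-p)/2$. Let $\ker C_i$ be spanned by $b_i$, where $b_1+b_2+b_3=0$ and any two $b_i$ are independent. A silent certificate for $B(1)$ has $E_i=b_i\xi_i$ with row vectors $\xi_i$. Comparing coefficients of the two vectors $b_j$, $j\ne i$, turns \eqref{eq_res} into
\begin{align*}
-\xi_i(I-paZ_{ii})=\tfrac{1-p}{2}\,a^{\tau_{ij}+1}\xi_jZ_{ij}\qquad(j\ne i).
\end{align*}
If $pa\ge1$, a solution is $Z_{ii}=I/(pa)$ and $Z_{ij}=0$. If $pa<1$, a solution exists exactly when positive numbers $|\xi_i|$ satisfy $(1-pa)|\xi_i|\le\frac{1-p}{2}a^{\tau_{ij}+1}|\xi_j|$ for all $j\ne i$. After taking logarithms these are difference constraints, which are solvable exactly when they are consistent around every cycle. Let $\tau_c$ be the least mean delay of a directed cycle without self-links. We conclude that
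\begin{align*}
r^*<1\iff pa+\tfrac{1-p}{2}\,a^{\tau_c+1}<1.
\end{align*}
For $a=1.04$ and $p=1/3$, the threshold is $\tau_c\approx16.16$. Equal delays are tolerated up to $16$. Unequal delays may be arbitrarily long, provided that one cycle has mean delay at most $16$.

For $F=fI_2$, the same computation gives $\alpha^*=f-(\ln2)/s_c$, where $s_c$ is the least mean nominal delay of a cycle.

\section{Conclusions and Future Directions} \label{sec_conc}
For consensus-based estimators with given scalar weights, one LMI of delay-independent order gives the optimal worst-case rate and noise gain in two settings. Over replicated networks with constant delays, static local gains match all innovation laws. Over slow drifts of a fixed network at fast sampling, they match all linear laws that do not depend on the realized delays.

Open questions include (i) useful bounds on the cluster size and the sampling period in the converses, (ii) the value of scheduling the gains on time-stamps, and (iii) the joint optimization of the weights and the gains.

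\section*{Appendix}
\begin{lem} \label{lem_wiring}
Let $Z_l$ be finitely many real $d\times d$ matrices with $d\ge2$ and $\|Z_l\|<1$. There are vectors $v_1,\dots,v_M\in\mathbb{R}^d$, with $\frac dM\sum_av_av_a^\top$ as close to $I$ as desired, and entrywise positive doubly stochastic matrices $S_l$, such that $\sum_bS_l(a,b)v_b=Z_lv_a$ for all $l$ and $a$.
\end{lem}
\begin{IEEEproof}
Fix $\beta\in(0,1)$ with all $\|Z_l\|\le\beta$. Let $v$ be uniform on the unit sphere. Partition the sphere into $M$ cells of equal measure and diameter at most $\delta$, and let $v_a$ be the mean of $v$ on cell $a$. Then $\sum_av_a=0$, and $\Gamma=\frac1M\sum_av_av_a^\top\to I/d$ as $\delta\to0$.

For an orthogonal matrix $O$, the probabilities $\PP(Ov\in\mbox{cell }b\mid v\in\mbox{cell }a)$ form a doubly stochastic matrix. Its row $a$ averages the $v_b$ to within $\delta$ of $Ov_a$. The contraction $Z_l/\beta$ is a convex combination of orthogonal matrices. So there is a doubly stochastic $S^0$ with $\sum_bS^0(a,b)v_b=Z_lv_a/\beta+\epsilon_a$ and $|\epsilon_a|\le\delta$. Summing over $a$ gives $\sum_a\epsilon_a=0$. Put
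\begin{align*}
S_l(a,b)=\beta S^0(a,b)+\tfrac1M\big(1-\beta-\beta v_b^\top\Gamma^{-1}\epsilon_a\big).
\end{align*}
Its rows and columns sum to one, it satisfies the required identity, and it is positive for small $\delta$.
\end{IEEEproof}

The next lemma shows that slow changes of time can imitate unitary matrices that do not commute. Its use of successively faster rotations is in the spirit of \cite{anosov}, and its last step is a standard F{\o}lner-type cutoff.

\begin{lem} \label{lem_warp}
Let $U_1,\dots,U_L$ be unitary $d\times d$ matrices and $0<\delta<1/2$. There are smooth $1$-periodic functions $\sigma_l:\mathbb{R}\to[0,\delta]$ with $|\sigma_l'|\le\delta$, a continuous $1$-periodic function $g:\mathbb{R}\to\mathbb{C}^{d\times d}$ with $\|g\|\le1$, and an integer $q\ge1$, such that
\begin{enumerate}
\item[(a)] $\|g(t-\sigma_l(t))-U_lg(t)\|\le\delta$ for all $t$ and $l$;
\item[(b)] $\|\int_0^1gg^*\,dt-I\|\le\delta$;
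\item[(c)] $q\sigma_l(t)$ is an integer whenever $g(t)\ne0$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
\textit{Step 1: a unitary solution outside a small set.} Fix $\eta>0$. Unitary matrices of finite order are dense. Each has the form $\Gamma(c)$, with $c>0$ rational and $\Gamma$ a smooth $1$-periodic homomorphism from $\mathbb{R}$ into the unitary group. Choose such matrices $\Gamma_1(c_1),\dots,\Gamma_\kappa(c_\kappa)$ that form an $\eta/3$-net.

We maintain a smooth $1$-periodic unitary function $f$ and smooth $1$-periodic functions $\sigma_l\ge0$, with defects
\begin{align*}
\Delta_l(t)=f(t-\sigma_l(t))^*U_lf(t).
\end{align*}
For each $l$ we also maintain finitely many disjoint closed intervals in $(0,1)$, called plateaus, on each of which $\sigma_l$ is a rational constant. A plateau is marked good or bad, and $\|\Delta_l-I\|<\eta$ on good plateaus. Start with $f=I$, $\sigma_l=0$, and for each $l$ one bad plateau that almost fills $(0,1)$.

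In one round, cut the bad plateaus into closed pieces on which $\Delta_l$ varies by less than $\eta/3$, discarding arbitrarily little length. Every piece has an index $j$ such that $\|\Gamma_j(c_j)\Delta_l-I\|<\eta$ on it. Select the pieces of one index $j$ that carry at least the fraction $1/\kappa$ of the bad length, summed over $l$. Let $\varphi_l\ge0$ be smooth and $1$-periodic, equal to $c_j$ on the selected pieces for $l$, and equal to $0$ on the other plateaus for $l$. Take a large integer $\omega$ such that $\omega\sigma_l$ is an integer on every plateau for $l$, for all $l$. Set
\begin{align*}
f^{+}(t)=f(t)\Gamma_j(\omega t),\qquad\sigma_l^{+}=\sigma_l+\varphi_l/\omega.
\end{align*}
On the plateaus, $\Gamma_j(\omega(t-\sigma_l^+))=\Gamma_j(\omega t-\varphi_l)$, and so
\begin{align*}
\Delta_l^{+}(t)=\Gamma_j(\omega t)^*\big[\Gamma_j(\varphi_l(t))\Delta_l(t)\big]\Gamma_j(\omega t)+O(1/\omega).
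\end{align*}
Unitary conjugation preserves the distance to $I$. For large $\omega$, good plateaus therefore stay good and the selected pieces become good. The changes in $\sigma_l$ and $\sigma_l'$ are arbitrarily small.

Each round multiplies the bad length by at most $1-1/\kappa$. After finitely many rounds we have $0\le\sigma_l\le\delta$, $|\sigma_l'|\le\delta$, and a finite union $\mc{B}$ of closed arcs of $\mathbb{R}/\mathbb{Z}$, of measure less than $\eta$, outside which every $t$ lies on a good plateau for every $l$. Let $q$ be a common denominator of the plateau values.

\textit{Step 2: the cutoff.} Fix an integer $R\ge2/\delta$ before choosing $\eta\le\delta/2$. Let $\varphi:\mathbb{R}/\mathbb{Z}\to[0,1]$ be continuous, equal to $1$ on $\mc{B}$, with support of measure at most $2\eta$. The maps $h_l(t)=t-\sigma_l(t)$ and their inverses are diffeomorphisms of $\mathbb{R}/\mathbb{Z}$ with derivatives at most $2$. For a word $\mathsf{w}$ of length $|\mathsf{w}|$ in these $2L$ maps, define
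\begin{align*}
\chi(t)=\min_{\mathsf{w}}\big\{1-\varphi(\mathsf{w}(t))+|\mathsf{w}|/R\big\}.
\end{align*}
The empty word gives $\chi\le1$, so only words shorter than $R$ matter. Thus $\chi$ is continuous and nonnegative, it vanishes on $\mc{B}$, and $|\chi(h_l(t))-\chi(t)|\le1/R$. It equals $1$ outside a set of measure at most $2\eta\sum_{m<R}(4L)^m$, which is less than $\delta$ for small $\eta$. The function $g=\chi f$ satisfies (b) and (c), and the norm in (a) is at most $1/R+\eta\le\delta$.
\end{IEEEproof}

\begin{lem} \label{lem_delay}
Let $G$ be a real $n\times n$ matrix and $0<\varepsilon<1$. Let $(Z_l,p_l)$ be finitely many pairs of a $d\times d$ matrix with $\|Z_l\|<1$ and a number $p_l\in[0,1)$. There are positive integers $H,W,J$, a number $h_0>0$, and an $H$-periodic sequence $v_k\in\mathbb{C}^d$ with
\begin{align} \label{eq_v}
\Big\|\frac1H\sum_{k=1}^Hv_kv_k^*-I\Big\|\le\varepsilon,\qquad|v_k-v_{k-1}|\le\varepsilon,
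\end{align}
such that the following holds. For all $h<h_0$ and all real $m_l$ with $|m_l|\le H$, there are random integer sequences $\theta_l(k)\in[-W,W]$ with these properties.
\begin{enumerate}
\item[(a)] $|\theta_l(k+1)-\theta_l(k)|\le1$, and $\PP(\theta_l(k+1)\ne\theta_l(k)\mid\theta_l(k))\le\varepsilon$.
\item[(b)] For each $k$, their values at times $\ge k$ are independent of their values at times $\le k-2J$.
\item[(c)] For every $k$ and every $n\times d$ matrix $E$,
\end{enumerate}
\begin{multline} \label{eq_exact}
\EE\big[e^{hG\theta_l(k)}Ev_{k-\theta_l(k)}\big]\\
=e^{hGm_l}\,\frac{EZ_lv_k-p_le^{hG}EZ_lv_{k-1}}{1-p_l}.
\end{multline}
\end{lem}
\begin{IEEEproof}
\textit{Step 1: parameters.} Let $\mathsf{x}$ have density $\frac12e^{-|x|}$, let $[\cdot]$ denote rounding to the nearest integer, and put $\kappa(z)=\EE\,z^{-[\mathsf{x}]}$ for $|z|=1$. This function is Lipschitz, with $\kappa(1)=1$. Fix $\beta<1$ and a point $z$ of the unit circle with $\mbox{Im}\,z>0$. Take both so close to $1$ that $\sqrt d\,|1-z|<\varepsilon/2$ and that all the matrices
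\begin{align} \label{eq_U}
\frac{1-p_l\bar z}{\beta\kappa(z)(1-p_l)}Z_l=\tfrac12(U_l^++U_l^-)
\end{align}
are contractions. Here the $U_l^\pm$ are unitary; they exist by the singular value decomposition. Below, $\delta$ is small, and the constants in $O(\cdot)$ depend only on $n,d,\beta,z$ and the $p_l$.

Apply Lemma~\ref{lem_warp} to all the $U_l^\pm$ together, obtaining $g$, $\sigma_l^\pm$ and $q$. Choose distinct roots of unity $z_1,\dots,z_d$ in the open upper half-plane, within $\delta$ of $z$. Let $q'$ be a common multiple of their orders, and put $a_k=(z_1^k,\dots,z_d^k)^\top$. Over $q'$ steps, $a_ka_k^*$ averages to $I$ and $a_ka_k^\top$ averages to $0$. For a large multiple $H$ of $qq'$, set $W=\lceil H/\delta\rceil$ and
\begin{align*}
\omega_k=g(k/H)a_k,\qquad v_k=(\omega_k-\omega_{k-1})/(1-\bar z).
\end{align*}
Since $g$ is uniformly continuous, for large $H$ we have $v_k=\omega_k+O(\delta)$ and $v_{k-1}=\bar zv_k+O(\delta)$. The period averages of $v_kv_k^*$ and $v_kv_k^\top$ are $I+O(\delta)$ and $O(\delta)$. This gives \eqref{eq_v} for small $\delta$. By telescoping, every sum of consecutive $v_k$ is $O(1)$.

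\textit{Step 2: reduction to moments.} By the Cayley--Hamilton theorem, the entries of $x\mapsto e^{hGx}$ solve a scalar linear differential equation of order $n$, which tends to $\phi^{(n)}=0$ as $h\to0$. For $h$ below some $h_0$, its solution space therefore has a real basis $\phi_0,\dots,\phi_{n-1}$ with $|\phi_r(x)-(x/W)^r|\le\delta/W$ for $|x|\le W$. Fix $l$ and drop it from the notation, except in $m_l$. It suffices for (c) that the law $\pi_k$ of $\theta(k)$ satisfy, for $0\le r<n$,
\begin{multline} \label{eq_mom}
\sum_{m=-W}^W\pi_k(m)\phi_r(m)v_{k-m}\\
=Z\,\frac{\phi_r(m_l)v_k-p\,\phi_r(m_l+1)v_{k-1}}{1-p}.
\end{multline}
The right side is $O(\delta)$ for $r\ge1$. For $r=0$ it equals $\frac{1-p\bar z}{1-p}Zv_k+O(\delta)$.

\textit{Step 3: an approximate solution.} Put $\lambda_k^\pm=H\sigma^\pm(k/H)$. Let $\pi_k^\pm$ be the law of $[\lambda_k^\pm+\mathsf{x}]$, clipped to $[-W,W]$. For this law the left side of \eqref{eq_mom} is $O(\delta)$ when $r\ge1$. When $r=0$ and $H$ is large, it equals
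\begin{align*}
g\big(t-\sigma^\pm(t)\big)\,\EE\,a_{k-[\lambda_k^\pm+\mathsf{x}]}+O(\delta),\qquad t=k/H.
\end{align*}
If $g(t)\ne0$, then $\lambda_k^\pm$ is a multiple of $q'$, so the expectation is $\kappa(z)a_k+O(\delta)$. By Lemma~\ref{lem_warp}(a), the expression is then $\kappa(z)U^\pm v_k+O(\delta)$. If $g(t)=0$ the same formula holds, because both sides are $O(\delta)$. By \eqref{eq_U}, the law
\begin{align*}
\pi_k^0=\tfrac\beta2(\pi_k^++\pi_k^-)+\tfrac{1-\beta}{2W+1}
\end{align*}
satisfies \eqref{eq_mom} up to $O(\delta)$, uniformly in $k$. Its uniform part contributes only $O(1/W)$, by summation by parts.

\textit{Step 4: exact correction.} Let $\psi_k(m)\in\mathbb{R}^{2nd}$ list the real and imaginary parts of the vectors $\phi_r(m)v_{k-m}$, minus their averages over $|m|\le W$. Summation by parts shows that the subtracted averages are $O(1/W)$, and that all partial sums of $\psi_k$ are $O(1)$. Each $\phi_r$ varies by $O(\delta)$ over one period of $v$. The period averages in Step 1 therefore give
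\begin{align*}
\frac1{2W+1}\sum_m\psi_k(m)\psi_k(m)^\top=\tfrac12\,\mathsf{G}\otimes I_{2d}+O(\delta).
\end{align*}
Here $\mathsf{G}\succ0$ is the Gram matrix of $1,x,\dots,x^{n-1}$ for the uniform law on $[-1,1]$. For small $\delta$ the displayed matrix has an inverse of norm $O(1)$. So there are real vectors $b_k=O(\delta)$ for which
\begin{align*}
\pi_k(m)=\pi_k^0(m)+\frac{b_k^\top\psi_k(m)}{2W+1}
\end{align*}
satisfies \eqref{eq_mom} exactly. The correction sums to zero. For small $\delta$, the uniform part and the correction together put mass at least $\mu=(1-\beta)/(4W+2)$ on each point. Hence $\pi_k$ is a probability law.

Let $\Phi_k$ be its distribution function. We claim that, for $-W\le m<W$,
\begin{align} \label{eq_cdf}
|\Phi_{k+1}(m)-\Phi_k(m)|=O(\delta)\min\{\pi_k(m),\pi_k(m+1)\}.
\end{align}
This bound holds for each $\pi_k^\pm$, because $|\lambda^\pm_{k+1}-\lambda^\pm_k|\le\delta$ and the density of $\mathsf{x}$ changes by a bounded factor over a bounded distance. The uniform part does not depend on $k$. The partial sums of the correction are $O(\delta/W)=O(\delta)\mu$. Adding the three contributions proves \eqref{eq_cdf}.

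\textit{Step 5: the process.} Choose $\delta$ so small that the factor $O(\delta)$ in \eqref{eq_cdf} is at most $\varepsilon/4$, and take $J\ge4/(\varepsilon\mu)$. Place independent uniform points of the circle $\mathbb{R}/2\mathbb{Z}$ at the times $J\mathbb{Z}$. Join consecutive points along the shorter arc at constant speed, and let $\xi_k$ be the distance from the position at time $k$ to $0$. By rotation invariance, $\xi_k$ is uniform on $[0,1]$. Also $|\xi_{k+1}-\xi_k|\le1/J$, and $\xi$ has the independence property in (b).

For every $l$, define $\theta(k)$ as the least $m\in[-W,W]$ with $\Phi_k(m)\ge\xi_k$. It has law $\pi_k$, so (b) and (c) hold. In one step, $\xi_k-\Phi_k(m)$ changes by at most $\frac\varepsilon2\min\{\pi_k(m),\pi_k(m+1)\}$. Hence $\theta$ cannot skip a value. Given $\theta(k)=m$, the variable $\xi_k$ is uniform on an interval of length $\pi_k(m)$. A change of $\theta$ requires $\xi_k$ to lie within $\frac\varepsilon2\pi_k(m)$ of an end of that interval. This proves (a).
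\end{IEEEproof}

\end{document}
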